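# Limits of Binary Priors in Noisy Super-resolution: Sharp Bounds for Spike Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary spikes driving a first-order autoregressive filter can be identified from one output sample per $D$ inputs, but only at exponentially small noise. Sarangi, Hattori, Komiyama and Pal therefore also considered recovering the number of spikes between samples, and proved a noise guarantee for a restricted set of poles $\alpha$. We determine how far that guarantee can be improved as $D\to\infty$. Let $\epsilon_D=\exp(-D/\log^5D)$. Exact counting tolerates bounded noise of constant size when $1-\alpha\le c/D^2$ with $c<4$. It is impossible at noise $\epsilon_D$ for *every* pole with $1-\alpha\ge c/D^2$ and $c>4$. For a fixed decay $\alpha^D=e^{-\tau}$, the minimax count error is $(1+o(1))(D/\tau)\log\cosh(\tau/2)$ at all noise levels from $\epsilon_D$ to $o(D)$. An affine estimator that uses only box constraints attains it. For Bernoulli spikes and Gaussian noise with $\epsilon_D\le\sigma=o(1)$, we find the optimal probability of a correct count up to $o(1)$, for every pole. The level $\epsilon_D$ cannot be lowered to $\exp(-3D\log D)$. The lower bounds rest on a local limit theorem for autoregressive filters of any fixed order with real poles in a specified range near 1.

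**Index Terms:** Binary super-resolution, spike counts, minimax lower bounds, local limit theorem, reverse Minkowski theorem.

## I. Introduction

In calcium imaging, neural spikes are observed through a slowly decaying response, at a frame rate well below the time scale of the spikes. Let a binary input $x_{\rm hi}[n]\in\{0,1\}$ drive a filter that is initially at rest, and keep one noisy output in every $D$:

$$y_{\rm hi}[n]=\alpha y_{\rm hi}[n-1]+x_{\rm hi}[n],\qquad z[n]=y_{\rm hi}[Dn]+w[n]. \tag{1}$$

Here $0<\alpha<1$, and we observe $z[0],\dots,z[M-1]$. For $1\le n<M$, list the $n$th input block backwards in time, as $x^{(n)}_j=x_{\rm hi}[Dn-j]$ for $0\le j<D$. With $\mathbf h=(1,\alpha,\dots,\alpha^{D-1})^\top$,

$$c_e[n]:=z[n]-\alpha^Dz[n-1]=\mathbf h^\top\mathbf x^{(n)}+e[n],\qquad e[n]=w[n]-\alpha^Dw[n-1]. \tag{2}$$

Sarangi et al. [1] showed that, for almost every $\alpha$, the number $\mathbf h^\top\mathbf x^{(n)}$ determines the block. Relaxing $\{0,1\}$ to $[0,1]$ destroys this property. The property is fragile, however, because $2^D$ values must fit in $[0,D]$.

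A more modest target is the *count* $\gamma[n]=\mathbf 1^\top\mathbf x^{(n)}$. It has only $D+1$ possible values, so pigeonhole arguments do not prevent its recovery at polynomially small noise. We ask whether the binary prior makes this possible for some well-chosen pole at which box constraints do not suffice.

### A. Related Works

The closest result is [1, Theorem 4]. It guarantees exact counts under bounded noise when $\alpha$ belongs to the set $\mathcal F_D$ of poles for which a larger count always gives a larger measurement. No converse is given there, and other notions of approximate recovery and higher-order filters are left for future work. Box relaxations with random measurement matrices are analyzed in [2], [3].

A converse requires binary sequences with different counts and nearly equal measurements. Güntürk [4] obtained very accurate approximations near $\alpha=1$ by infinite power series with coefficients $\pm1$, chosen independently of $\alpha$. A finite block is more restrictive. A nonzero polynomial of degree less than $D$ with coefficients in $\{-1,0,1\}$ cannot be smaller than $e^{-C\sqrt D}$ throughout $[0,1]$ [5]. Our sequences depend on the pole. Regularity results for Bernoulli convolutions, such as [6], concern infinite sums with a fixed pole. A block of length $D$ approximates such a sum only to relative accuracy $\alpha^D$, which is a constant when the decay per frame is fixed.

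Our proof builds on several earlier ideas. Extracting an integer recurrence from a large Fourier coefficient and then applying Dobrowolski's theorem [7] is Konyagin's method [8]. As presented in [9, Section 2], it needs $(\log p)^{2+o(1)}$ random digits to equidistribute modulo $p$. The same quadratic loss would stop us near $e^{-\sqrt D}$. We avoid it by finding a recurrence for a whole sublattice and applying the reverse Minkowski theorem [10]. The sublattice properties we use come from the canonical filtration [11]. Proving existence through a local limit theorem follows the approach of [12].

### B. Our Contributions

Throughout, logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and

$$\epsilon_D=\exp(-D/\log^5D),\qquad \tau=D\log(1/\alpha).$$

Section II treats filters of any fixed order whose poles satisfy Definition 1. We show that every input with entries in $[\eta,1-\eta]$ and integer block sums has a binary imitation. The imitation has the same block sums, and its samples agree to within $\epsilon_D$ (Theorem 2).

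Section III bounds the minimax count error in (1) for every pole (Theorem 3). It follows that $\mathcal F_D$ is asymptotically the full range of poles for which exact counting is robust.

Section IV solves the corresponding problem for Bernoulli spikes in Gaussian noise (Theorem 4). There the transition moves from $1-\alpha\sim4/D^2$ to $1-\alpha\asymp D^{-3/2}$, and a rounded linear estimate is asymptotically optimal.

The lower bounds apply to all estimators using all $M$ samples, with no restriction on computation. The four theorems are asymptotic and require very large $D$. Lemma 3 gives a converse for every $D$, at a higher noise level.

## II. Fundamental Limit of Binary Priors in Noise

In this section the filter has transfer function $\prod_{i=1}^r(1-\alpha_iz^{-1})^{-1}$, with $r$ fixed. Repeated poles are allowed.

**Definition 1 (Admissible poles).** The poles $\alpha_1,\dots,\alpha_r\in(0,1)$ are *admissible* if

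$$\max_i(1-\alpha_i)\le\log^{-3}D,\qquad \prod_{i=1}^r\min\{1,D(1-\alpha_i)\}\ge 1/D.$$

For $r=1$ this means $D^{-2}\le1-\alpha\le\log^{-3}D$. For any $r$, the poles $e^{-\tau_i/D}$ with fixed $\tau_i>0$ are admissible for large $D$. This is the case of a fixed physical response on an increasingly fine grid.

Let $S$ be the shift, $(St)_j=t_{j+1}$. Let $E\subset\mathbb R^D$ be the space of length-$D$ segments of solutions of

$$(S-1)\prod_{i=1}^r(S-\alpha_i)\,t=0.$$

It has dimension $r+1$, and it contains $\mathbf 1$ and every length-$D$ segment of the impulse response. Let $\Pi$ be the orthogonal projection onto $E_0=E\cap\mathbf 1^\perp$.

### A. Joint Distribution of Counts and Measurements

**Theorem 1 (Local limit theorem).** Fix $r\ge1$ and $\eta\in(0,1/2)$, and let the poles be admissible. Let $x_j\sim\mathrm{Bern}(u_j)$ be independent, with $\mathbf u\in[\eta,1-\eta]^D$. Put $\mathbf Y=\Pi\mathbf x+\epsilon_D^2\mathbf N$, where $\mathbf N$ is an independent standard Gaussian vector in $E_0$.

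Let $g$ be the density of $(\mathbf 1^\top\mathbf x,\mathbf Y)$ on $\mathbb Z\times E_0$. Let $g_0$ be the Gaussian density on $\mathbb R\times E_0$ with the same mean and covariance. Then, uniformly in $\mathbf u$ and the poles,

$$\max g_0\asymp D^{-1/2},\qquad \sup_{k\in\mathbb Z,\ \mathbf y\in E_0}|g(k,\mathbf y)-g_0(k,\mathbf y)|=o(D^{-1/2}).$$

*Proof.* See Appendix B, which uses the lattice estimate of Appendix A. ∎

### B. Binary Imitations of Box-Constrained Inputs

**Lemma 1.** Fix $r$ and $\eta$ as above. Let $D$ be sufficiently large and the poles admissible. If $\mathbf u\in[\eta,1-\eta]^D$ has an integer sum, then some $\mathbf x\in\{0,1\}^D$ has the same sum and satisfies

$$\max_{l\le D}\Big|\sum_{j<l}(x_j-u_j)\Big|\le\sqrt{D\log D},\qquad |\mathbf t^\top(\mathbf x-\mathbf u)|\le D\epsilon_D^2\|\mathbf t\|\quad(\mathbf t\in E). \tag{3}$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Binary imitation).** Fix $r$ and $\eta$ as above. Let $D\ge D_0(r,\eta)$, let the poles be admissible, and let $M$ be arbitrary. Suppose that $u_{\rm hi}[0]\in\{0,1\}$ and that every block of $u_{\rm hi}$ lies in $[\eta,1-\eta]^D$ and has an integer sum. Then there is a binary input with the same block sums such that:

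1. its partial sums in each block are within $\sqrt{D\log D}$ of those of $u_{\rm hi}$;
2. its $M$ noiseless samples are each within $\epsilon_D$ of those of $u_{\rm hi}$.

*Proof.* Keep the initial entry and apply Lemma 1 to each block. The impulse response $\rho$ is nonnegative, with sum $\prod_i(1-\alpha_i)^{-1}\le D^{2r}$. Its segments $\boldsymbol\rho_l=(\rho[lD+j])_{0\le j<D}$ belong to $E$ for $l\ge0$. The change in sample $n$ is therefore at most

$$\sum_{l=0}^{n-1}|\boldsymbol\rho_l^\top(\mathbf x^{(n-l)}-\mathbf u^{(n-l)})|\le D^{2r+1}\epsilon_D^2\le\epsilon_D.\qquad∎$$

Thus any two such fractional inputs with equal samples give two binary inputs that cannot be distinguished at noise $\epsilon_D$.

## III. Count Estimation with Bounded Noise

We return to (1). Fix a block $n$, and define

$$\mathcal E(\alpha,D,\delta)=\inf_{\hat\gamma}\ \sup_{x_{\rm hi}\text{ binary},\ \|w\|_\infty\le\delta}|\hat\gamma(z)-\gamma[n]|.$$

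The infimum is over real-valued functions of all the samples. Our bounds do not depend on $n$ or $M$.

### A. Ambiguity of the Box Relaxation

The largest difference in sum between two blocks in $[0,1]^D$ with the same measurement is

$$\Omega=\max\{\mathbf 1^\top\mathbf v:\ \mathbf v\in[-1,1]^D,\ \mathbf h^\top\mathbf v=0\}. \tag{4}$$

For every real $\mu$ and feasible $\mathbf v$ we have $\mathbf 1^\top\mathbf v=(\mathbf 1-\mu\mathbf h)^\top\mathbf v$. Hence $\Omega\le\|\mathbf 1-\mu\mathbf h\|_1$.

**Lemma 2.** There is $\mu\in[1,2)$ with $\Omega=\|\mathbf 1-\mu\mathbf h\|_1$. Moreover,

$$0\le\frac{2D}{\tau}\log\cosh\frac\tau2-\Omega\le\min\Big\{2,\frac{\tau}{4D}\Big\}. \tag{5}$$

*Proof.* Define $t_0$ by $\alpha^{t_0}=(1+\alpha^D)/2$, so that $D-2t_0=(2D/\tau)\log\cosh(\tau/2)$. Put $t=\lfloor t_0\rfloor$, and define $\beta\in[0,1)$ by $\alpha^{t_0}=\alpha^t(1-\beta+\beta\alpha)$.

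Let $\mathbf v^\star$ equal $-1$ before index $t$, $1-2\beta$ at $t$, and $1$ after $t$. Then

$$(1-\alpha)\mathbf h^\top\mathbf v^\star=1-\alpha^D-2(1-\alpha^{t_0})=0.$$

For $\mu=\alpha^{-t}\in[1,2)$, the vector $\mathbf v^\star$ attains the bound $\|\mathbf 1-\mu\mathbf h\|_1$. Hence $\Omega=D-2(t+\beta)$.

With $a=\tau/D$, we have $t_0-t=-a^{-1}\log(1-\beta+\beta e^{-a})$. By Jensen's inequality and Hoeffding's lemma, this nonnegative number lies in $[\beta-a/8,\beta]$. This proves (5). ∎

Consider the affine estimator

$$\hat\gamma_{\rm box}=\mu c_e[n]+\tfrac12\mathbf 1^\top(\mathbf 1-\mu\mathbf h).$$

We have $\gamma[n]-\hat\gamma_{\rm box}=(\mathbf 1-\mu\mathbf h)^\top(\mathbf x^{(n)}-\frac12\mathbf 1)-\mu e[n]$. For every input with entries in $[0,1]$, it follows that

$$|\hat\gamma_{\rm box}-\gamma[n]|\le\Omega/2+4\delta. \tag{6}$$

For lower bounds we use the following implication, valid for binary $\mathbf x,\mathbf x'$:

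$$\mathbf 1^\top(\mathbf x-\mathbf x')=k,\quad|\mathbf h^\top(\mathbf x-\mathbf x')|\le2\delta\quad\Longrightarrow\quad\mathcal E(\alpha,D,\delta)\ge k/2. \tag{7}$$

To see it, put $\mathbf x$ or $\mathbf x'$ in block $n$ and zeros elsewhere. Sample $n+l$ changes by $\alpha^{Dl}\mathbf h^\top(\mathbf x-\mathbf x')$ for $l\ge0$. The midpoint of the two sample sequences is then consistent with both inputs.

**Lemma 3.** For every $D\ge2$, we have $\alpha\in\mathcal F_D$ if and only if $\Omega<1$. If $\delta\ge(1-\alpha)/4$, then $\mathcal E(\alpha,D,\delta)\ge\lfloor\Omega\rfloor/2$.

*Proof.* For an integer $1\le k\le D$, minimize $\mathbf h^\top\mathbf v$ over $\mathbf v\in[-1,1]^D$ with sum $k$. The minimum is attained at a vertex, and every vertex lies in $\{-1,0,1\}^D$.

The minimum is nonpositive exactly when $k\le\Omega$. In one direction, use $(k/\Omega)\mathbf v^\star$. In the other, move the minimizer toward $\mathbf 1$ until its measurement is zero. The case $k=1$ proves the first claim.

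Now let $k=\lfloor\Omega\rfloor\ge1$. Ternary vectors with sum $k$ are connected by moves of one unit between adjacent coordinates, since pushing units leftward always ends at the same vector. Each move changes the measurement by at most $1-\alpha$. Both nonpositive and positive values occur, so some value has modulus at most $(1-\alpha)/2$. Apply (7). ∎

### B. Converse at Nearly Exponentially Small Noise

Lemma 3 leaves open whether a moderate further reduction in noise would let the binary prior determine the count. The next theorem rules this out.

**Theorem 3 (Minimax count error).** Fix $\eta\in(0,1)$. For $D\ge D_0(\eta)$, every $\alpha\in(0,1)$ and every $\delta\ge\epsilon_D$,

$$\tfrac12\lfloor(1-\eta)\Omega\rfloor\le\mathcal E(\alpha,D,\delta)\le\tfrac12\Omega+4\delta.$$

*Proof.* The upper bound is (6). Put $k=\lfloor(1-\eta)\Omega\rfloor$ and assume $k\ge1$. Then $1\le\Omega\le\|\mathbf 1-\mathbf h\|_1\le D^2(1-\alpha)/2$, so $1-\alpha\ge D^{-2}$.

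**Case I:** $1-\alpha\le\log^{-3}D$. The pole is admissible. Set

$$\mathbf v=(k/\Omega)\mathbf v^\star,\qquad\mathbf u=\tfrac12(\mathbf 1+\mathbf v)+c\mathbf 1,\qquad\mathbf u'=\mathbf u-\mathbf v.$$

Choose $c\in\{0,1/(2D)\}$ so that $\mathbf u$ has an integer sum. Both $\mathbf u$ and $\mathbf u'$ lie in $[\eta/4,1-\eta/4]^D$ for large $D$. Their sums differ by $k$ and their measurements coincide. Lemma 1 replaces each by a binary vector with the same sum, changing its measurement by at most $D^{3/2}\epsilon_D^2\le\epsilon_D$. Apply (7).

**Case II:** $1-\alpha>\log^{-3}D$. Let $\mathbf x$ indicate the $k$ largest indices, and let $\mathbf x'=\mathbf 0$. Since $k\le(1-\eta)D$, we have $\mathbf h^\top\mathbf x\le D\alpha^{\eta D}\le\epsilon_D$ for large $D$. Apply (7) again. ∎

**Corollary 1.** The following hold as $D\to\infty$.

1. Fix $0<c<4$. For large $D$ and every $\alpha\ge1-c/D^2$, rounding $\hat\gamma_{\rm box}$ recovers every count if $\delta\le(4-c)/40$.
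2. Fix $c>4$. For large $D$ and every $\alpha\le1-c/D^2$, no estimator recovers every count at noise $\delta=\epsilon_D$.
3. Fix $\tau>0$ and let $\alpha=e^{-\tau/D}$. If $\epsilon_D\le\delta=o(D)$, then
$$\mathcal E(\alpha,D,\delta)=(1+o(1))\frac D\tau\log\cosh\frac\tau2.$$

*Proof.* In part 1, (5) gives $\Omega\le D\tau/4\le c/4+o(1)$, so the right side of (6) is below $1/2$.

In part 2, $\tau\ge c/D$, and $\tau^{-1}\log\cosh(\tau/2)$ is increasing. Thus (5) gives $\Omega\ge c/4-o(1)$ if $\tau\le1$, and $\Omega\ge2D\log\cosh(1/2)-2$ otherwise. Theorem 3 with small $\eta$ gives $\mathcal E\ge1/2$.

Part 3 follows from (5) and Theorem 3 by letting $\eta\to0$. ∎

### C. Role of Arithmetic in the Noise Threshold

The exponent in $\epsilon_D$ is optimal up to a factor $O(\log^6D)$. Let $\alpha=a/b\in(0,1)$ be rational. It is not a root of any nonzero polynomial with coefficients in $\{-1,0,1\}$. The $2^D$ measurements are therefore distinct multiples of $b^{1-D}$.

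If $b\le D^3$, nearest-neighbor decoding of (2) recovers the block under bounded noise $D^{-3D}$. It also succeeds with probability $1-o(1)$ under Gaussian noise with that standard deviation. Every pole is within $D^{-3}$ of such a rational. Hence $\epsilon_D$ cannot be replaced by $\exp(-3D\log D)$ in Theorem 3, or in part 1 of Theorem 4 below.

The converse also depends on the exact form of the weights. For any $\delta>0$, move each $h_j$ to a nearest point $h'_j$ of $\delta+(D+1)\delta\mathbb Z$. Then

$$\mathbf h'^\top\mathbf x/\delta\equiv\mathbf 1^\top\mathbf x\pmod{D+1},$$

so the count can be read through any measurement error smaller than $\delta/2$. With $\delta=e^{-D^{0.9}}$, the weights barely move, yet counting tolerates noise far above $\epsilon_D$. Smoothness of the response alone therefore cannot prove Theorem 3.

## IV. Count Estimation with Gaussian Noise

We now use the probabilistic model of [1]. The inputs are independent $\mathrm{Bern}(p)$ variables with $p\in(0,1)$ fixed. The noise samples are independent $\mathcal N(0,\sigma^2)$ variables, independent of the input. Put $q=1-p$ and

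$$\hat\gamma_{\rm lin}=pD+\frac{1+\alpha}{1+\alpha^D}\big(c_e[n]-p\mathbf 1^\top\mathbf h\big),\qquad s_0^2=pq\Big(D-\tanh\frac\tau2\coth\frac{\tau}{2D}\Big).$$

For a standard normal variable $N$, let $\Psi(s)=\mathbb P(|sN|\le1/2)$.

**Theorem 4 (Bayes-optimal counting).** Suppose that $\epsilon_D\le\sigma=o(1)$ as $D\to\infty$.

1. Uniformly in $\alpha\in(0,1)$, $M$ and $n$,
$$\sup_{\hat\gamma}\mathbb P(\hat\gamma(z)=\gamma[n])=\Psi(s_0)+o(1).$$
Rounding $\hat\gamma_{\rm lin}$ attains this value up to $o(1)$.
2. For fixed $\tau>0$, the minimum mean squared error for $\gamma[n]$ is
$$(1+o(1))\,pqD\Big(1-\frac2\tau\tanh\frac\tau2\Big),$$
and $\hat\gamma_{\rm lin}$ attains it asymptotically.

*Proof.* See Appendix D. ∎

If $1-\alpha=cD^{-3/2}$, then $s_0^2\to pqc^2/12$. Random spikes can thus be counted reliably well beyond $\mathcal F_D$, as long as $1-\alpha=o(D^{-3/2})$. Lowering the noise from $o(1)$ to $\epsilon_D$ does not move this transition.

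## V. Conclusion

For large $D$, the poles covered by the count guarantee of [1] are asymptotically the only ones that permit robust exact counting of every input. At a fixed decay per frame, enforcing binary constraints gives no first-order gain over an affine estimator until the noise falls below $\exp(-D/\log^5D)$. Two of the five logarithms come from the reverse Minkowski theorem and three from Dobrowolski's bound. We do not know whether $\epsilon_D$ can be replaced by $e^{-cD}$ for all poles.

## Appendix A: A Determinant Bound

We use two published results.

**Reverse Minkowski theorem [10].** There is an absolute constant $C_0$ with the following property. If a Euclidean lattice has rank at most $m$, with $m\ge2$, and all its sublattices have determinant at least 1, then

$$\sum_{v\ne0}\exp(-C_0\log^2m\,\|v\|^2)\le1/2.$$

**Dobrowolski's theorem [7].** Let $\mathcal M(f)$ be the Mahler measure: the modulus of the leading coefficient of $f$ times the product of $\max(1,|\zeta|)$ over its roots. There is $c>0$ such that the following holds for large $m$. If $f\in\mathbb Z[X]$ has degree at most $m$ and has a root that is neither zero nor a root of unity, then

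$$\log\mathcal M(f)\ge c(\log\log m/\log m)^3.$$

Let $\lambda_1,\dots,\lambda_r\in[1/2,1)$ and $a(X)=(X-1)\prod_i(X-\lambda_i)$. For $n\ge r+2$, let $E_n$ be the space of length-$n$ segments of solutions of $a(S)t=0$. Given $0<\epsilon\le1$, equip the lattice $L_n=\mathbb Z^n/\mathbb Z\mathbf 1$ with two Euclidean norms:

$$|v|=\operatorname{dist}(v,\mathbb R\mathbf 1),\qquad\|v\|_*^2=\operatorname{dist}(v,E_n)^2+\epsilon^2|v|^2.$$

Write $\det$ and $\det_*$ for the corresponding determinants. Restriction to a window of consecutive coordinates increases neither norm. Norms of polynomials are norms of their coefficient vectors.

**Lemma 4.** There is $K=K(r)$ such that the following holds for $m\ge m_0(r)$. Suppose that

$$\prod_i\min\{1,m(1-\lambda_i)\}\ge m^{-5/4},\qquad\log(1/\epsilon)\le\frac{m\log\log m}{\log^3m}. \tag{8}$$

Then every sublattice $\Gamma\subset L_m$ satisfies $\det_*\Gamma\ge K^{-\operatorname{rank}\Gamma}$.

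*Proof.* Take $K=16^{r^2}e^\kappa$ with $\kappa=4000r^5$. Call a lattice *dense* if each of its torsion-free quotients, with the quotient metric, has determinant at most $K^{-\mathrm{rank}}$. Sublattices of $L_n$ are given the norm $\|\cdot\|_*$ for this purpose. We need three facts.

- *A linear map of norm at most 1 into another lattice sends a dense lattice to a dense lattice.* Each torsion-free quotient of the image is the isomorphic image of a quotient of the source, under a map of norm at most 1.
- *The sum of two dense sublattices is dense.* We have $\det_*(\Gamma_1+\Gamma_2)\le\det_*\Gamma_1\cdot\det_*(\pi\Gamma_2)$, where $\pi$ projects orthogonally to $\Gamma_1$. The first fact bounds the second factor. The same argument applies in every torsion-free quotient of the sum.
- *If the lemma fails, $L_m$ has a nonzero dense sublattice.* Take a violating sublattice of least rank, and use $\det_*(\Gamma/\Gamma')=\det_*\Gamma/\det_*\Gamma'$ for primitive $\Gamma'\subset\Gamma$.

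Suppose, then, that $\Gamma\subset L_m$ is nonzero and dense.

**Step 1: A common recurrence.** On any subspace, the eigenvalues of $\|\cdot\|_*^2$ relative to $|\cdot|^2$ are at least $\epsilon^2$, and at most $r$ of them are below 1. If $\Lambda\subset L_n$ has preimage $\widetilde\Lambda\subset\mathbb Z^n$, it follows that

$$\det\nolimits_*\Lambda\ge\epsilon^r\det\Lambda=\epsilon^r\frac{\det\widetilde\Lambda}{\sqrt n}\ge\frac{\epsilon^r}{\sqrt n}. \tag{9}$$

Every dense sublattice of $L_n$ with $n\le m$ therefore has rank at most

$$k_0=\lceil r\log(1/\epsilon)+\log m\rceil=O(m\log\log m/\log^3m).$$

Add the images of $\Gamma$ under all windows of length $k_0+2$. The sum is dense in $L_{k_0+2}$, which has rank $k_0+1$. So all these windows are orthogonal to the coefficient vector of a nonzero $P_0\in\mathbb Z[X]$, with $\deg P_0\le k_0+1$ and $P_0(1)=0$.

Consequently, on $J=\{k_0+1,\dots,m-k_0-2\}$, every integer representative of an element of $\Gamma$ agrees with a two-sided rational solution of $P_0(S)v=0$. Let $U$ be the rational span of $\mathbf 1$ and all shifts of these solutions. It is a shift-invariant subspace of the solutions of $P_0$. Hence it is the full solution space of a primitive integer polynomial $f$ dividing $P_0$, with $f(0)\ne0$ and $f(1)=0$. Write $\deg f=k+1$, so that $k\le k_0$.

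We claim that $k\ge1$. Otherwise each element of $\Gamma$ has a representative vanishing on $J$. Suppose some such representative is nonzero to the left of $J$, and let $j$ be the largest position at which this happens. The window $\{j,\dots,j+r+1\}$ maps $\Gamma$ onto a nonzero group of multiples of $(1,0,\dots,0)$. Its generator has norm at least

$$|a(0)|/\|a\|\ge2^{-2r-1}>1/K,$$

contradicting density. The right side of $J$ is handled in the same way, using the leading coefficient of $a$. This proves the claim.

Put $n=\lfloor m/2\rfloor$ and $n'=\lfloor m/4\rfloor$. Let $U_l$ be the real span of the length-$l$ segments of $U$. Let $\Lambda\subset L_n$ be the sum of the length-$n$ windows of $\Gamma$ starting at $k_0+1,\dots,2k_0+1$. These windows lie in $J$, and $k_0+1$ consecutive shifts suffice to span $U$ modulo constants. Thus $\Lambda$ is dense, has rank $k$, and spans $U_n/\mathbb R\mathbf 1$.

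**Step 2: The recurrence is cyclotomic.** Put $H_l=\det(U_l\cap\mathbb Z^l)$. The orthogonal lattice consists of the integer multiples of $f$ of degree less than $l$, by Gauss's lemma. Primitive orthogonal complements in $\mathbb Z^l$ have equal determinants. Gram–Schmidt applied to $f,Xf,\dots$ gives

$$H_l=\prod_{d=k+1}^{l-1}\min\{\|fQ\|:\ Q\in\mathbb R[X]\text{ monic},\ \deg(fQ)=d\}. \tag{10}$$

Each factor is at least $\mathcal M(f)$, by Landau's inequality $\|P\|\ge\mathcal M(P)$. Thus (9) and $\det_*\Lambda\le1$ give

$$\log\mathcal M(f)\le\frac{k_0}{n-k-1}=O\Big(\frac{\log\log m}{\log^3m}\Big).$$

By Dobrowolski's theorem, $f$ is a product of cyclotomic polynomials, after a choice of sign. Write $f=(X-1)^sf_1$, with $s\ge1$ and $f_1(1)\ne0$.

For $|\zeta|=1$ we have $|\lambda-\zeta|^2=(1-\lambda)^2+\lambda|1-\zeta|^2$. Also $|f_1(1)|\ge1$, and $1-\lambda_i\ge m^{-3}$ by (8). Hence

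$$|f_1(\lambda_i)|\ge2^{-k},\quad|f(\lambda_i)|\ge2^{-k}m^{-3s},\quad\|f_1\|_1\le2^k,\quad\|f\|_1\le2^{k+1}. \tag{11}$$

**Step 3: The recurrence is short.** Put $G=\prod_i(1-f/f(\lambda_i))$. The operator $G(S)$ fixes $U$ and sends solutions of $a(S)t=0$ to constants. By (11),

$$\|G\|_1\le A:=(16^km^{3s})^r.$$

Write $v\in U_n$ as $t+e$, with $t\in E_n$ and $\|e\|=\operatorname{dist}(v,E_n)$. On the first $n'$ coordinates, $v$ equals a constant plus $G(S)e$. So restriction to these coordinates, as a map from $\|\cdot\|_*$ to $|\cdot|$, has norm at most $A$ on the span of $\Lambda$.

This map has norm at most 1 on the subspace orthogonal to $E_n/\mathbb R\mathbf 1$, which has codimension at most $r$. Therefore at most $r$ of its singular values exceed 1. It is also injective, since $n'\ge k+1$. We obtain

$$H_{n'}/\sqrt{n'}\le A^r\det\nolimits_*\Lambda\le A^rK^{-k},$$

and hence

$$\log H_{n'}+\kappa k\le4r^2s\log m. \tag{12}$$

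To bound $H_{n'}$ from below, let $P=\sum_{j=0}^dp_jX^{d-j}$ be monic and divisible by $(X-1)^s$. Define a polynomial $\omega$ of degree $s-1$ by

$$\omega(d\sin^2\theta)=\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^2.$$

Then $\sum_jp_j\omega(j)=0$ and $\omega(0)=1$. For $1\le j\le d$ we have $0\le\omega(j)\le\min\{1,d/(s^2j)\}$, so $\sum_{j=1}^d\omega(j)^2\le2d/s^2$. Cauchy–Schwarz gives $\|P\|^2\ge1+s^2/(2d)$. By (10),

$$\log H_{n'}\ge\frac12\sum_{d=k+1}^{n'-1}\log\Big(1+\frac{s^2}{2d}\Big). \tag{13}$$

The sum has at least $m/5$ terms, so $\log H_{n'}\ge\min\{s^2,m\}/20$. Since $s\log m=o(m)$, inequality (12) forces $s=O(\log m)$, and then $k=O(\log^2m)$.

We can now use the terms $\sqrt m\le d<n'$ in (13). They give $\log H_{n'}\ge(s^2/20)\log m$. Substituting in (12) yields

$$s\le80r^2,\qquad\kappa k\le320r^4\log m,\qquad16^{rk}\le m^{1/4}. \tag{14}$$

**Step 4: A short vector gives a contradiction.** By Minkowski's first theorem applied to $\Lambda$, there is a nonconstant $v\in U_n\cap\mathbb Z^n$ with

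$$v=t+e,\qquad t\in E_n,\qquad\|e\|\le\sqrt k.$$

The integer sequence $v'=(S-1)^sv$ is annihilated by $f_1(S)$. Put $G_1=\prod_i(1-f_1/f_1(\lambda_i))$. Then $G_1(S)$ fixes $v'$, and $a$ divides $(X-1)^sG_1$. Thus $v'=G_1(S)(S-1)^se$ on the first $n'$ coordinates. By (11) and (14), its norm there is at most $2^sm^{1/4}\sqrt k$.

A nonzero solution of $f_1(S)v'=0$ cannot have $k$ consecutive zeros. If $v'\ne0$, its squared norm on these coordinates is therefore at least $\lfloor n'/k\rfloor$. This contradicts the preceding bound, so $v'=0$.

It follows that $v$ is a polynomial sequence of degree $d$ with $1\le d<s$. Its $d$th difference is a nonzero integer $b$. Put

$$\ell=\Big\lfloor\frac m{4(s+r)}\Big\rfloor,\qquad F(X)=(X^\ell-1)^d\prod_i(X^\ell-\lambda_i^\ell).$$

Then $F(S)t=0$, while $F(S)v$ equals $b\ell^d\prod_i(1-\lambda_i^\ell)$ on at least $n'$ coordinates. Hence

$$\sqrt{n'}\,\ell\prod_i(1-\lambda_i^\ell)\le\|F\|_1\|e\|\le2^{s+r}\sqrt k=O(\sqrt{\log m}).$$

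Since $1-\lambda^\ell\ge\frac12\min\{1,\ell(1-\lambda)\}$, the left side is at least $c_rm^{1/4}$ by (8). This is impossible for large $m$. ∎

## Appendix B: Proof of Theorem 1

Constants in this appendix depend only on $r$ and $\eta$.

**Lemma 5.** Let the poles be admissible and $D$ large. Let $1\le B\le\log^3D$ be an integer, and put $m=\lfloor D/B\rfloor$. For $\mathbf t\in E$ and $0\le b<B$, set $\mathbf t^{(b)}=(t_{b+lB})_{0\le l<m}$. Then

$$\|\mathbf t\|_\infty^2\le C\|\mathbf t\|^2/\log^3D,\qquad\|\mathbf t\|^2\le CB\|\mathbf t^{(b)}\|^2. \tag{15}$$

*Proof.* Extend $\mathbf t$ to a two-sided solution of its recurrence. Take integers $1\le d\le\log^3D$ and $|i|\le(r+2)d$. The nodes $1,\alpha_1^d,\dots,\alpha_r^d$ lie in $[1/4,1]$.

Let $Q$, of degree at most $r$, interpolate $y^{i/d}$ at these nodes with multiplicities. The first $r$ derivatives of $y^{i/d}$ are bounded on $[1/4,1]$, so Newton's formula bounds the coefficients of $Q$. The Laurent polynomial $X^i-Q(X^d)$ is divisible by $(X-1)\prod_l(X-\alpha_l)$. Therefore

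$$t_{j+i}^2\le C\sum_{l=0}^rt_{j+ld}^2.$$

For the first inequality in (15), bound an entry in the left half using $i=-d$, and an entry in the right half using $i=(r+1)d$. Sum over $d\le\log^3D$. Each coordinate occurs at most $r+1$ times on the right.

For the second, take $d=B$. Bound $t_{j_0}$ using $j=b+B\min\{\lfloor j_0/B\rfloor,m-1-r\}$ and $i=j_0-j$. Summing over $j_0$ uses each entry of $\mathbf t^{(b)}$ at most $CB$ times. ∎

*Proof of Theorem 1.* The covariance of $(\mathbf 1^\top\mathbf x/\sqrt D,\mathbf Y)$ lies between $\eta(1-\eta)I$ and $2I$. This proves $\max g_0\asymp D^{-1/2}$.

Write $\mathbf t=\theta\mathbf 1+\boldsymbol\xi\in E$ with $\boldsymbol\xi\in E_0$. The characteristic function of $(\mathbf 1^\top\mathbf x,\mathbf Y)$ is

$$\phi(\mathbf t)=e^{-2\pi^2\epsilon_D^4\|\boldsymbol\xi\|^2}\prod_j(1-u_j+u_je^{2\pi it_j}).$$

Let $\phi_0$ be its Gaussian counterpart. Since $|1-u+ue^{2\pi it}|^2=1-4u(1-u)\sin^2\pi t$,

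$$|\phi(\mathbf t)|\le\exp\big(-4\eta\operatorname{dist}(\mathbf t,\mathbb Z^D)^2\big). \tag{16}$$

Fourier inversion, with $d\mathbf t=\sqrt D\,d\theta\,d\boldsymbol\xi$, gives

$$\sqrt D\sup|g-g_0|\le\int_E\big|\phi(\mathbf t)\,1_{\{|\theta|\le1/2\}}-\phi_0(\mathbf t)\big|\,d\mathbf t.$$

We show that the right side tends to zero.

**Low frequencies.** If $\|\mathbf t\|\le\log D$, then $\|\mathbf t\|_\infty\le1/2$ by (15). Both $|\phi|$ and $|\phi_0|$ are then at most $e^{-c\|\mathbf t\|^2}$. On each fixed ball, $\sum_j|t_j|^3\to0$ uniformly, so Taylor expansion gives $\phi-\phi_0\to0$ uniformly. This region contributes $o(1)$. The integral of $|\phi_0|$ outside it is also $o(1)$.

**High frequencies.** Put $R=\epsilon_D^{-3}$. The Gaussian factor in $\phi$ bounds the contribution of $|\theta|\le1/2$, $\|\boldsymbol\xi\|>R$ by

$$C\sqrt D\,\epsilon_D^{-2r}\exp(-\epsilon_D^{-2})=o(1).$$

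**Intermediate frequencies.** It remains to integrate $|\phi|$ over

$$\mathcal R=\{|\theta|\le1/2,\ \|\mathbf t\|>\log D,\ \|\boldsymbol\xi\|\le R\}.$$

Choose

$$B=\lceil C_0K^2\eta^{-1}\log^2D\rceil,\quad T=4\eta B,\quad m=\lfloor D/B\rfloor,\quad\lambda_i=\alpha_i^B,\quad\epsilon=\epsilon_D^6.$$

For large $D$, admissibility gives $\lambda_i\ge1/2$ and

$$\prod_i\min\{1,m(1-\lambda_i)\}\ge4^{-r}/D\ge m^{-5/4}.$$

Also $\log(1/\epsilon)=O(m/\log^3m)$. So Lemma 4 applies. In particular, every nonzero $v\in L_m$ has $\|v\|_*\ge1/K$. Applying the reverse Minkowski theorem with the norm $K\|\cdot\|_*$, we obtain

$$\sum_{v\in L_m\setminus\{0\}}e^{-T\|v\|_*^2}\le e^{-T/(2K^2)}\sum_{v\ne0}e^{-T\|v\|_*^2/2}\le\tfrac12e^{-T/(2K^2)}=o(1). \tag{17}$$

By (16) and the arithmetic–geometric mean inequality,

$$|\phi(\mathbf t)|\le\frac1B\sum_{b=0}^{B-1}\exp\big(-T\operatorname{dist}(\mathbf t^{(b)},\mathbb Z^m)^2\big).$$

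Fix $b$. Partition $\mathcal R$ according to the class in $L_m$ of an integer vector nearest to $\mathbf t^{(b)}$.

For the zero class, this vector is $l\mathbf 1$ for some $l\in\mathbb Z$. Since $|\theta|\le1/2$, we have $\|\mathbf t-l\mathbf 1\|\ge\|\mathbf t\|$. By (15), the integrand is at most $e^{-c\|\mathbf t\|^2}$, whose integral over $\mathcal R$ is $o(1)$.

For a nonzero class, fix a representative $v$. Translate the part of $\mathcal R$ with nearest vector $v+l\mathbf 1$ by $-l\mathbf 1$. The translated parts are disjoint up to null sets. Since $\mathbf t^{(b)}\in E_m$, their total contribution is at most

$$\int_Ee^{-T\|\mathbf t^{(b)}-v\|^2}d\mathbf t\le e^{-T\operatorname{dist}(v,E_m)^2}\int_Ee^{-T\|\mathbf t^{(b)}\|^2}d\mathbf t\le Ce^{-T\operatorname{dist}(v,E_m)^2}.$$

The last step uses (15). Only classes with $|v|\le R+\sqrt m\le2R$ occur, and for these $T\epsilon^2|v|^2\le1$. Each therefore contributes at most $C'e^{-T\|v\|_*^2}$. Summing by (17) and averaging over $b$ completes the proof. ∎

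## Appendix C: Proof of Lemma 1

Let $\psi$ be the density of $\epsilon_D^2\mathbf N$, and put

$$W(\mathbf x)=1_{\{\mathbf 1^\top\mathbf x=\mathbf 1^\top\mathbf u\}}\,\psi(\Pi(\mathbf x-\mathbf u)).$$

Write $\mathbb E_{\mathbf u'}$ for expectation under independent Bernoulli entries with means $\mathbf u'$. Theorem 1 gives

$$\mathbb E_{\mathbf u}W\ge cD^{-1/2},\qquad\mathbb E_{\mathbf u'}W\le CD^{-1/2}\quad\text{for all }\mathbf u'\in[\eta/2,1-\eta/2]^D.$$

Let $V=\pm\sum_{j<l}(x_j-u_j)$, $a=\sqrt{D\log D}$ and $\beta=4a/D$. Tilting the law by $e^{\beta V}$ gives another product Bernoulli law. Its means $\mathbf u'$ lie in the range above, since $\beta\to0$. By Hoeffding's lemma,

$$\mathbb E_{\mathbf u}[W1_{\{V>a\}}]\le e^{-\beta a}\,\mathbb E_{\mathbf u}[e^{\beta V}]\,\mathbb E_{\mathbf u'}W\le CD^{-1/2}e^{-\beta a+\beta^2D/8}=CD^{-5/2}.$$

The $2D$ choices of $V$ together contribute $O(D^{-3/2})$. On the event $\|\Pi(\mathbf x-\mathbf u)\|>D\epsilon_D^2$, we have $W\le\epsilon_D^{-2r}e^{-D^2/2}=o(D^{-1/2})$.

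Hence some $\mathbf x$ with $W(\mathbf x)>0$ avoids all these events. It has the same sum as $\mathbf u$, and it satisfies (3). ∎

## Appendix D: Proof of Theorem 4

Write $\mathbf x=\mathbf x^{(n)}$ and $\gamma=\mathbf 1^\top\mathbf x$. Put

$$\mu_2=\frac{\mathbf 1^\top\mathbf h}{\|\mathbf h\|^2}=\frac{1+\alpha}{1+\alpha^D}\in[1,2],\qquad\mathbf b=\mathbf 1-\mu_2\mathbf h.$$

Summing geometric series gives $s_0^2=pq\|\mathbf b\|^2$. Moreover,

$$\gamma-\hat\gamma_{\rm lin}=\mathbf b^\top(\mathbf x-p\mathbf 1)-\mu_2e[n]. \tag{18}$$

This error has mean zero and variance $s_0^2+O(\sigma^2)$.

For the converses, reveal all inputs outside block $n$. The informative samples become $\alpha^{Dl}\mathbf h^\top\mathbf x+w[n+l]$ for $l\ge0$. They have the sufficient statistic

$$\mathbf h^\top\mathbf x+\sigma'N,\qquad\sigma'\ge\sigma\sqrt{1-\alpha^{2D}}. \tag{19}$$

If $1-\alpha\ge D^{-2}$, then $\sigma'\ge\epsilon_D/D$. We prove part 1 in three cases.

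**Case I:** $1-\alpha<D^{-2}$. Here $s_0^2\le\|\mathbf 1-\mathbf h\|^2\le1/D$. Both $\Psi(s_0)$ and the success probability of the rounded estimator tend to 1.

**Case II:** $1-\alpha>\log^{-3}D$. The entries with $j\ge D/2$ contribute at most $D\alpha^{D/2}=o(\sigma')$ to (19). Deleting their contribution changes the joint law of input and observation by $o(1)$ in total variation. Their count is then independent of the observation and of the other entries, and its largest atom is $O(D^{-1/2})$. Every estimator therefore succeeds with probability $o(1)$. Also $b_j\to1$ uniformly for $j\ge D/2$, so $\Psi(s_0)\to0$.

**Case III:** the pole is admissible. Since $\mathbf b\in E$, (15) gives $\|\mathbf b\|_\infty=o(\|\mathbf b\|)$. Apply the Berry–Esseen theorem to (18). As $\Psi$ is uniformly continuous on $[0,\infty)$, the rounded estimator succeeds with probability $\Psi(s_0)+o(1)$.

For the converse, put $\nu=\|\Pi\mathbf h\|\le\sqrt D$. Reducing Gaussian noise can only help an optimal estimator, so we may replace (19) by

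$$Z=\mathbf h^\top\mathbf x+\nu\epsilon_D^2N=\frac{\mathbf 1^\top\mathbf h}{D}\gamma+\nu Y.$$

Here $Y$ is the scalar variable of Theorem 1. After this linear change of variables, the density $g$ of $(\gamma,Z)$ satisfies $\sup|g-g_0|=o(\max g_0)$, where

$$g_0(k,z)=f_0(z)\,s^{-1}\varphi\Big(\frac{k-m(z)}s\Big).$$

In this formula $\varphi$ is the standard normal density, $f_0$ is the Gaussian density with the mean and variance $\sigma_Z^2$ of $Z$, and $m(z)$ is affine. The conditional variance is

$$s^2=pqD-\frac{(pq\,\mathbf 1^\top\mathbf h)^2}{pq\|\mathbf h\|^2+\nu^2\epsilon_D^4}=s_0^2+o(1).$$

Under $f_0$, the variable $m(z)$ is Gaussian with variance $pqD-s^2=pq\mu_2\mathbf 1^\top\mathbf h-o(1)$. This tends to infinity, so its density modulo 1 tends uniformly to 1. Consequently,

$$\int\max_{k\in\mathbb Z}g_0(k,z)\,dz=(1+o(1))\int_{-1/2}^{1/2}s^{-1}\varphi(t/s)\,dt=\Psi(s_0)+o(1).$$

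Fix $L>1$. Use Chebyshev's inequality outside $|z-\mathbb EZ|\le L\sigma_Z$, and $\max g_0=1/(2\pi s\sigma_Z)$ inside. The optimal success probability is at most

$$\int\max_kg(k,z)\,dz\le\Psi(s_0)+L^{-2}+o(L/s)+o(1).$$

Letting $L\to\infty$ proves the converse uniformly on $s_0\ge s_1$, for each fixed $s_1>0$. If $s_0<s_1$, the trivial bound 1 exceeds $\Psi(s_0)$ by at most $1-\Psi(s_1)$. Letting $s_1\to0$ proves part 1.

For part 2, the pole is admissible and

$$s^2\sim s_0^2\sim pqD\Big(1-\frac2\tau\tanh\frac\tau2\Big)\to\infty.$$

The upper bound follows from (18). For fixed $L$, we have $g=(1+o(1))g_0$ on the region $|z-\mathbb EZ|\le L\sigma_Z$, $|k-m(z)|\le Ls$. Riemann sums for the moments of order 0, 1 and 2 give, uniformly in $z$,

$$\min_{a\in\mathbb R}\sum_{|k-m(z)|\le Ls}(k-a)^2s^{-1}\varphi\Big(\frac{k-m(z)}s\Big)=s^2\Big(\int_{-L}^Lt^2\varphi(t)\,dt+o(1)\Big).$$

Integrate over this range of $z$ and then let $L\to\infty$. Every estimator has mean squared error at least $(1-o(1))s_0^2$. ∎
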